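# On the Gain from Nonlinear Aggregation of Nearest Neighbor Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The results of $k$-nearest neighbor classifiers for different $k$ can be combined by averaging their posterior estimates, their votes or their Bayesian strengths. This article determines how much such combinations can gain. We consider two compactly supported classes in $\mathbb R^d$ whose densities are smooth and cross transversally at the class boundary, with a leading bias term that is not identically zero. The aggregation rules use $o(N)$ of the $N$ training labels at each point, are monotone in them and treat the classes symmetrically. They may be tuned to the distribution, but not to the training sample.

For each such distribution we find the best constant in the regret, up to universal factors, by a formula that becomes exact when the bias is very uneven along the boundary. This constant is always strictly smaller than that of the optimally weighted nearest neighbor classifier. When the bias is concentrated on a fraction $\varepsilon$ of the boundary, the best constants for averaged posteriors, votes and strengths have the exact orders $\varepsilon^{d/(d+4)}$, $\varepsilon^{(3d+4)/(3d+12)}$ and $\varepsilon\{\log(1/\varepsilon)\}^{4/(d+4)}$. The last order is optimal among all the rules considered. Thus three measures that give the same classifier for every single $k$ can differ by unbounded factors after aggregation.

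**Index Terms :** Bayesian strength function, first passage rule, majority vote, neighborhood parameter, regret, weighted averaging.

## 1 Introduction

The $k$-nearest neighbor ($k$-NN) rule [7] needs a value of $k$, and a value that suits one part of the sample space may be poor in another. For this reason, Ghosh, Chaudhuri and Murthy [10] proposed to look at the whole sequence of $k$-NN results for the observation to be classified. They displayed posterior estimates and Bayesian strengths as shaded strips, suggested comparing the white and the black areas, and classified by weighted averages along the strips. The two averages performed alike in their experiments, so they recommended strengths for display and posteriors for aggregation. Their work raises two questions. How much of the benefit of a case specific $k$ can be recovered by reading every strip in the same way? And does it matter which measure is aggregated?

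For posteriors the answer is known. Hall, Park and Samworth [11] expanded the regret of the $k$-NN rule, and Samworth [17] found the optimal nonnegative weights for the neighbors. These weights define an average of posteriors, and they reduce the regret of the best single $k$ by at most about 8%, however much the ideal $k$ varies.

Other improvements leave this class of rules. Negative weights give faster rates under more smoothness [17], [15], and an estimate of the feature density can guide a local choice of $k$ [6]. Sequential choices of $k$ [18], [2] and stagewise aggregation [3], [16] are close in spirit to Lepski's method [13], [14]. Their guarantees concern rates, typically with logarithmic factors in $N$, and do not give a comparison with the constant in [17]. When the classifiers come from disjoint subsamples, voting loses a constant factor against averaging [9]. We shall see that this order can be reversed for aggregation across $k$.

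In this article we study both questions for two smooth classes and for monotone, symmetric rules based on $o(N)$ neighbors. Section 2 gives the precise setting. In Section 3 we characterize the smallest regret of such rules for each individual distribution, and show that it is always below that of the weights in [17]. Section 4 compares the three weighted averages when the bias is concentrated on a small part of the boundary. There, votes are better than posteriors by an unbounded factor, and strengths are better than votes by another. Section 5 shows that for $d\ge3$ the gains of Section 3 can be obtained without knowing the distribution. Section 6 discusses the limits of the results, and all proofs are in the Appendix.

## 2 Aggregation of $k$-NN classification results

The training sample consists of $N$ independent copies of $(\mathbf X,Y)\in\mathbb R^d\times\{-1,1\}$, and distances are Euclidean. We use the constants

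$$\gamma=\frac2d,\quad p=\frac4{d+4},\quad q=\frac{2d}{d+4},\quad c_p=p^p(1-p)^{1-p},\quad \kappa=\frac{8\,(1+\gamma)^{-d/2}}{(d+2)(d+4)}.$$

The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$.

### 2.1 Monotone aggregation rules

Given $\mathbf x$, let $M_k$ be the mean label of its $k$ nearest neighbors. The posterior estimate for class $+1$ is $(1+M_k)/2$. The Bayesian strength $S_k$ of [10] is the posterior probability, under the uniform prior, that class $+1$ has local probability above $1/2$. By the relation between the beta and the binomial distributions,

$$S_k=P\{\mathrm{Bin}(k+1,\tfrac12)\le k(1+M_k)/2\}=\Phi(\sqrt k\,M_k)+O(k^{-1/2}),\tag{2.1}$$

uniformly in $M_k$.

A *monotone aggregation rule* is a sequence of odd, coordinatewise nondecreasing functions $\phi_N:\{-1,1\}^{K_N}\to[-1,1]$, where $K_N/N\to0$. We apply $\phi_N$ to the ordered labels of the $K_N$ nearest neighbors and choose class $+1$ with probability $(1+\phi_N)/2$. These labels carry exactly the information in the strips for $k\le K_N$. The function $\phi_N$ is nonrandom and is the same for all $\mathbf x$, but it may depend on the distribution in any way.

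The main examples are the rules $\operatorname{sign}\sum_k\omega_kD_k$, with weights $\omega_k\ge0$ that depend on $N$ and are not all zero, and with $\operatorname{sign}0=0$. We call such a rule

- a *weighted posterior* if $D_k=M_k$;
- a *weighted vote* if $D_k=\operatorname{sign}M_k$;
- a *weighted strength* if $D_k=2S_k-1$.

The weighted vote is a formal version of comparing the white and the black areas of a strip.

Another example is a *first passage rule*, of the kind used in [18], [2]. It inspects convex combinations $H_1,\dots,H_J$ of the $M_k$ in turn, and returns the sign of the first $H_j$ whose absolute value exceeds a threshold $y_j$. If there is none, it returns the sign of $H_J$. When each $H_j$ is a single $M_k$, the rule stops at the first sufficiently decisive Bayesian strength.

### 2.2 Regret and the bias along the class boundary

Let $m(\mathbf x)=E(Y\mid\mathbf X=\mathbf x)$, and let $v_d$ be the volume of the unit ball. We assume the following throughout.

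**(A1)** $\mathbf X$ has a density $f$ whose support $\mathcal X$ is compact, and $m$ is continuous on $\mathcal X$. For some $c>0$, $P(\|\mathbf X-\mathbf x\|\le r)\ge cr^d$ for all $\mathbf x\in\mathcal X$ and $r\le1$.

**(A2)** The boundary $\Gamma=\{m=0\}$ is nonempty and lies in the interior of $\mathcal X$. Near $\Gamma$, the functions $f$ and $m$ are twice continuously differentiable, $f>0$ and $\nabla m\ne0$.

**(A3)** The bias coefficient
$$a=\frac{f\,\Delta m+2\nabla m\cdot\nabla f}{2(d+2)\,v_d^{\gamma}f^{1+\gamma}}$$
is not identically zero on $\Gamma$.

Let $B$ be the surface integral of $f/\|\nabla m\|$ over $\Gamma$ (a sum if $d=1$), and let $\pi$ be the probability measure on $\Gamma$ with density $f/(B\|\nabla m\|)$. Moments of $a$ are taken under $\pi$.

The regret of a classifier is its misclassification probability minus the Bayes risk. We normalize it as

$$r_N=\frac{2N^p}{B}\times\text{regret}.$$

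Let $\rho_*$ be the infimum of $\liminf r_N$ over all monotone aggregation rules. Define $\rho_{\rm post}$, $\rho_{\rm vote}$ and $\rho_{\rm str}$ by restricting the infimum to the three weighted averages. All our upper bounds come from rules for which $r_N$ converges.

For a single $k\sim sN^p$, the limit of $r_N$ is $1/s+s^{2\gamma}Ea^2$ [11], and its minimum over $s$ is $(Ea^2)^{1-p}/c_p$. For weighted posteriors,

$$\rho_{\rm post}=c_p\,\kappa^{-p}(Ea^2)^{1-p}.\tag{2.2}$$

This is Samworth's optimal constant [17]. He imposes growth conditions on the weights, and in the Appendix we check (2.2) without them.

The ratio of the two constants is $\kappa^p/c_p^2$. It is largest at $d=4$, where it is below $1.09$ [17, Corollary 3]. A single $k$ is a special case of each weighted average, so for every distribution

$$\max(\rho_{\rm vote},\rho_{\rm str})\le1.09\,\rho_{\rm post}.\tag{2.3}$$

## 3 The best monotone aggregation rule

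If $1/s+s^{2\gamma}a^2$ could be minimized separately at each boundary point, the result would be $\Lambda_0/c_p$, where $\Lambda_0=E|a|^q$. This can be far smaller than (2.2). However, an aggregation rule is not told the value of $a$ at the point to be classified.

To describe the cost of this, let $a^*(u)$, $0<u\le1$, be the nonincreasing rearrangement of $|a|$ under $\pi$. That is, $a^*(u)$ is the upper $u$-quantile of $|a|$. Define

$$\Lambda=\int_0^1a^*(u)^q\,\{\log(e/u)\}^p\,du\ \ge\ \Lambda_0 .$$

**Theorem 3.1 :** *For every $d$ and every distribution satisfying (A1)–(A3),*

$$\frac1{60}\le\frac{\rho_*}{(2/\kappa)^p\Lambda}\le30 .$$

*The ratio tends to 1 as $\Lambda/\Lambda_0\to\infty$, uniformly over these distributions. Both upper bounds hold for the infimum over first passage rules. They also hold for first passage rules based on single Bayesian strengths, after multiplication by $\kappa^p/c_p^2<1.09$.*

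So the price of a case specific $k$ does not grow with $N$. It depends on how rare the case is: points whose bias lies at the upper $u$-quantile pay a factor of order $\{\log(e/u)\}^p$. To protect these points, the rule must let a small $k$ overrule the larger ones. That small $k$ must then seldom raise a false alarm on the rest of the boundary.

Thresholds of the resulting size $\sqrt{2\log(1/u)}$ are familiar from sparse estimation [8], [1]. Our lower bound adapts the unbalanced two point comparisons of [13], [5].

When $a$ varies little, Theorem 3.1 does not separate $\rho_*$ from $\rho_{\rm post}$. The next result shows that they always differ.

**Theorem 3.2 :** *For every distribution satisfying (A1)–(A3), $\rho_*<\rho_{\rm post}$.*

## 4 Comparison of the three weighted averages

Any finitely supported law of $|a|$ other than the point mass at zero occurs, up to scale, in a simple problem. Let $\mathbf X$ be uniform on disjoint shells $\{1/2\le r\le2\}$, where $r$ is the distance from the center of the shell. Let $g(r)=\int_1^ry^{1-d}dy$, which is a harmonic function of $\mathbf x$. Given probabilities $\pi_i$ and numbers $0\le e_i<1/2$, put

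$$m=\delta\,[\,g(r)/\pi_i+e_i\{r^2-1-2g(r)\}\,]$$

on the $i$th shell, with $\delta$ small. The unit sphere of that shell has $\pi$-measure $\pi_i$, and $a$ is proportional to $e_i$ on it. This gives examples for both theorems below.

### 4.1 Problems with concentrated bias

Write $\alpha=\max_\Gamma|a|$. We say that the bias is *$\varepsilon$-concentrated* if

$$\pi(|a|>\alpha\varepsilon^{1/q})\le\varepsilon\quad\text{and}\quad\pi(|a|\ge\alpha/2)\ge\varepsilon/2 .$$

Most of the boundary then calls for a large $k$, while a fraction of order $\varepsilon$ calls for a much smaller one.

**Theorem 4.1 :** *Fix $d$, assume (A1)–(A3), and let the bias be $\varepsilon$-concentrated. As $\varepsilon\to0$,*

$$\rho_{\rm post}\asymp\alpha^q\varepsilon^{1-p},\qquad \rho_{\rm vote}\asymp\alpha^q\varepsilon^{1-2p/3},\qquad \rho_{\rm str}\asymp\rho_*\asymp\alpha^q\varepsilon\{\log(1/\varepsilon)\}^p,$$

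*with constants depending only on $d$. If also $Ea^2=(1+o(1))\alpha^2\varepsilon$, then*

$$\rho_{\rm str}\sim\rho_*\sim\alpha^q\,\varepsilon\,\{2\log(1/\varepsilon)/\kappa\}^p .$$

Under the last condition, the weighted strength of [10], with its uniform prior and suitable weights, is therefore optimal among all monotone aggregation rules, including the constant. In view of (2.3), the best weighted strength is never more than 9% worse than the best weighted posterior, and it can be better by an arbitrarily large factor.

The good rules give slightly less than half of the weight to one large $k$, and the rest to smaller values. The small values can then overturn the decision only if their evidence is nearly as strong as it can be.

For votes, this means that they agree over a whole range $k_0\le k\le k_1$. Pure noise does so with probability of order $(k_0/k_1)^{1/2}$, as in the arcsine law, and this slow decay produces the exponent $1-2p/3$. For strengths, it means that they are all close to 0 or all close to 1, which has a Gaussian tail. Posteriors do not saturate near the class boundary, so this device is not available to them.

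### 4.2 Problems with three levels of bias

A near tie between the weights cannot be used at several scales at once. As a result, none of the three averages has the general optimality of first passage rules.

**Theorem 4.2 :** *Fix $d$ and assume (A1)–(A3). Suppose that $|a|$ takes the values $\alpha$, $\alpha\varepsilon^{1/q}$ and $0$ with $\pi$-probabilities $\varepsilon^2$, $\varepsilon$ and $1-\varepsilon-\varepsilon^2$. There is $c=c(d)>0$ such that, for small $\varepsilon$,*

$$\min(\rho_{\rm post},\rho_{\rm vote},\rho_{\rm str})\ge\alpha^q\varepsilon^{2-c},\qquad\text{whereas}\qquad\rho_*\asymp\alpha^q\varepsilon^2\{\log(1/\varepsilon)\}^p .$$

## 5 Choice of the parameters

Each rule constructed in the Appendix uses finitely many values $k=\lceil sN^p\rceil$ and finitely many other parameters. List all such rules with rational parameters in a fixed sequence. Set aside $\lceil N/\log N\rceil$ observations, and build the first $N$ rules of the list from the others, truncating $k$ at the sample size if necessary. Select the rule with the fewest errors on the observations set aside. The standard analysis of hold-out selection [4] gives the following.

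**Theorem 5.1 :** *Let $d\ge3$. For every distribution satisfying (A1)–(A3), the selected classifier has $\limsup r_N<\rho_{\rm post}$. The upper bounds of Theorem 3.1 also hold with $\limsup r_N$ in place of $\rho_*$.*

## 6 Conclusions and discussion

In our setting, a single $k$ and a weighted posterior are both governed by the mean square of the bias along the boundary. The best monotone aggregation is governed by $\Lambda$, which differs from the case specific benchmark $\Lambda_0$ only by a logarithmic charge for rare cases. The sharpening produced by the Bayesian strength, which was introduced in [10] to improve a display, can also reduce the regret by an unbounded factor.

The results have several limits. They concern two classes and $o(N)$ neighbors, and $N$ tends to infinity before $\varepsilon$ tends to zero. The lower bounds allow full knowledge of the distribution, but they do not cover weights computed from the training sample itself. In particular, we make no claim about the cross-validation weights of [10]. The good weights in Theorem 4.1 are nearly balanced between very different values of $k$, which that scheme does not aim at, so there is no conflict with the experiments reported there. We have not determined the orders of $\rho_{\rm vote}$ and $\rho_{\rm str}$ for a general law of $a$.

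## Appendix

**Local description.** Put $n=N^p$ and $h=n^{-1/2}$. For small $y_0$, the flow of $\nabla m/\|\nabla m\|^2$ parametrizes $\{|m|<y_0\}$ by points $\mathbf x(z,y)$, with $z\in\Gamma$ and $m(\mathbf x(z,y))=y$. In these coordinates the law of $\mathbf X$ is $B\,\Theta(z,y)\,\pi(dz)\,dy$, where $\Theta$ is continuous and $\Theta(z,0)=1$.

Let $e_N(z,t)$ be the probability that a rule disagrees with the Bayes rule at $\mathbf x(z,ht)$. The set $\{|m|<y_0\}$ contributes to $r_N$ the amount

$$\int\!\!\int_{|t|<y_0/h}2|t|\,e_N(z,t)\,\Theta(z,ht)\,dt\,\pi(dz).\tag{A.1}$$

Fix $\mathbf x$. Define the *position* of a training point as $N/n$ times the probability of the ball centered at $\mathbf x$ that reaches the point. Positions are independent and uniform on $[0,N/n]$. Write $U_1<U_2<\cdots$ for their ordered values.

Given the positions, the labels are independent. The mean of each is the ratio of the averages of $mf$ and $f$ over the corresponding sphere. A $C^2$ function $g$ has average $g(\mathbf x)+r^2\Delta g(\mathbf x)/(2d)+o(r^2)$ over the sphere of radius $r$, and the ball has probability $v_df(\mathbf x)r^d(1+o(1))$. Hence, at $\mathbf x(z,ht)$, a label in position $s$ has mean

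$$h\{t+(1+\gamma)(a(z)+o(1))\,s^\gamma\},\tag{A.2}$$

uniformly in $z$, in bounded $t$ and in $s\le2K_N/n$. By adding unused arguments to $\phi_N$, we may assume $K_N/n\to\infty$. Then $P(U_{K_N}\le2K_N/n)\to1$.

For $t>0$, put $\bar e_N(z,t)=e_N(z,t)$ if $a(z)\le0$, and $\bar e_N(z,t)=e_N(z,-t)$ otherwise. This is the error on the side where the bias is harmful. Since $\phi_N$ is odd, $\bar e_N(z,t)$ is the probability of deciding $-1$ under label means

$$h\{t-(1+\gamma)(|a(z)|+o(1))\,s^\gamma\}.\tag{A.3}$$

It is also the probability of deciding $+1$ under the negatives of these means. By (A.1), for every fixed $t_1$,

$$r_N\ge(1-o(1))\int\!\!\int_0^{t_1}2t\,\bar e_N(z,t)\,dt\,\pi(dz).\tag{A.4}$$

We shall use the identities $q=2(1-p)$, $\gamma q=p$ and $2/q=1+2\gamma$, and the integral

$$\int_0^\infty\{y-(1+\gamma)\alpha s^\gamma\}_+^2\,ds=\kappa\,y^{2/p}\alpha^{-d/2}\qquad(y,\alpha>0).\tag{A.5}$$

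Let $W$ be a standard Brownian motion independent of $z\sim\pi$, and put $\xi(s)=a(z)s^\gamma+W(1/s)$.

**Lemma 2.1 :** *Fix $s_1,\dots,s_J>0$ and let $k_j=\lceil s_jn\rceil$. At $\mathbf x(z,ht)$, the vector $(M_{k_j}/h)_j$ converges in law to $(t+\xi(s_j))_j$.*

*Suppose that an aggregation rule decides $+1$ whenever all $M_{k_j}>0$. Suppose also that, for every $z$ and almost every $t$, its decision converges in law to $\operatorname{sign}(t+\zeta)$, where $\zeta$ is a function of $(\xi(s_j))_j$. Then $r_N\to E\zeta^2$.*

**Proof of Lemma 2.1 :** Let $k=\max k_j$. We have $\max_{i\le k}|U_i-i/n|\to0$ in probability. The first claim follows from (A.2) and the central limit theorem, conditionally on the positions.

Outside an event of probability $e^{-cn}$, we have $U_k\le2k/n$. The first $k$ label means are then within $Ch$ of $ht$, for all $|t|<y_0/h$. Hoeffding's inequality gives $e_N(z,t)\le Ce^{-ct^2}+e^{-cn}$. On $\{|m|\ge y_0\}$ the error probability is $O(e^{-cn})$, by (A1) and the same inequality. Dominated convergence in (A.1) now gives the limit

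$$E\int2|t|\,I\{\operatorname{sign}(t+\zeta)\ne\operatorname{sign}t\}\,dt=E\zeta^2.\qquad\square$$

For each rule constructed below, the limiting decision is a nondecreasing function of the vector $(t+\xi(s_j))_j$. This vector meets the discontinuities of that function for only finitely many $t$. The convergence required in Lemma 2.1 therefore follows from the continuous mapping theorem and (2.1).

For a probability measure $\nu$ on $(0,1]$, write

$$\xi_\nu(s)=\int\xi(sv)\,\nu(dv)=a\,b\,s^\gamma+G,\qquad G\sim\mathcal N(0,\sigma^2/s),$$

where $b$ and $\sigma$ depend only on $\nu$ and $d$. Put $C_\nu=b^q\sigma^{2p}/c_p^2$. The weighted arithmetic-geometric mean inequality gives, for $\alpha,\lambda>0$,

$$T:=\min_s(\alpha bs^\gamma+\lambda\sigma s^{-1/2})=(C_\nu\,\alpha^q\lambda^{2p})^{1/2}.\tag{A.6}$$

At the minimum, the two terms equal $(1-p)T$ and $pT$.

The point mass at 1 has $C_\nu=c_p^{-2}$. The measure $\nu_0(dv)=(1+\gamma)v^\gamma dv$, which corresponds to Samworth's weights, has $b=(d+2)/(d+4)$, $\sigma^2=2b$ and $C_{\nu_0}=\kappa^{-p}$. Rounding $v$ upwards to finer and finer grids gives finitely supported $\nu$ with $\xi_\nu(s)\to\xi_{\nu_0}(s)$ in $L^2$ and $C_\nu\to\kappa^{-p}$.

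**Proof of (2.2) :** We have $\min_sE\xi_\nu(s)^2=c_pC_\nu(Ea^2)^{1-p}$. So Lemma 2.1 gives the upper bound.

For the lower bound, write the score as $\sum w_iY_{(i)}$, where $Y_{(i)}$ is the $i$th neighbor's label, $w_i\ge0$ and $\sum w_i=1$. Put $\sigma_N^2=n\sum w_i^2$ and $\beta_N=(1+\gamma)\sum w_iU_i^\gamma$. Couple the labels monotonically with fair signs that are independent of the positions. By (A.2), the score divided by $h$ is

$$t+G_N+(a+o(1))\beta_N+o_P(\sigma_N).$$

Here $G_N$ is symmetric and independent of $\beta_N$, with variance $\sigma_N^2$ and fourth moment at most $3\sigma_N^4$. Also $\|\beta_N\|_4\le CE\beta_N$, by Minkowski's inequality and the moments of uniform order statistics.

Suppose that $\sigma_N+E\beta_N\to\infty$ along a subsequence. The Paley–Zygmund inequality gives $\liminf\bar e_N(z,t)\ge c>0$ for all $t$ whenever $a(z)\ne0$. Then $r_N\to\infty$ by (A.4).

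Otherwise, pass to a subsequence along which $\sigma_N\to\sigma_\infty$ and $(G_N,\beta_N)$ converges in law to $(G_\infty,\beta)$. Fatou's lemma gives

$$\liminf r_N\ge E(G_\infty+a\beta)^2=\sigma_\infty^2+Ea^2\,E\beta^2 .$$

For any $y>0$ we have $1\le\sum w_i\{1-(1+\gamma)yU_i^\gamma\}_++y\beta_N$. The Cauchy–Schwarz inequality, the law of large numbers and (A.5) give, almost surely,

$$1\le\{\sigma_\infty(\kappa y^{-d/2})^{1/2}+y\beta\}^2\le(\sigma_\infty^2+\beta^2Ea^2)(\kappa y^{-d/2}+y^2/Ea^2).$$

The minimum over $y$ of the last factor is the reciprocal of the right side of (2.2). $\square$

**Lemma 3.1 :** *Let $z,z'\in\Gamma$ with $a(z)\ne0$, and let $t,t',\beta>0$. Every monotone aggregation rule satisfies*

$$\liminf\{\bar e_N(z,t)+\beta\,\bar e_N(z',t')\}\ge\Phi\Big(\frac{\log\beta}{\Delta}-\frac\Delta2\Big),\qquad\Delta^2=\kappa(t+t')^{2/p}|a(z)|^{-d/2}.$$

**Proof of Lemma 3.1 :** Let $\mu_1$ be the mean function (A.3) for $(z,t)$, and let $\mu_2$ be the negative of that for $(z',t')$. Fix $0<\alpha<|a(z)|$, and put

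$$\mu_3=\mu_2+hg,\qquad g(s)=\{t+t'-(1+\gamma)\alpha s^\gamma\}_+ .$$

Let $P_i$ be the law of the positions and labels under $\mu_i$. For large $N$ we have $\mu_3\ge\mu_1$ on $[0,2K_N/n]$. Monotonicity therefore gives $P_3(\text{decide }-1)\le\bar e_N(z,t)+o(1)$. On the other hand,

$$P_3(\text{decide }+1)\le P_3(dP_3/dP_2>\beta)+\beta\,\bar e_N(z',t').$$

The logarithm of $dP_3/dP_2$ is a sum of $N$ independent terms $\log\{(1+Y\mu_3)/(1+Y\mu_2)\}$. Each is $O(h)$, since $g$ has bounded support. Under $P_3$, the mean and the variance of the sum tend to $\frac12\int g^2$ and $\int g^2$, so the sum is asymptotically normal. Add the two inequalities, use (A.5), and let $\alpha\uparrow|a(z)|$. $\square$

**Proof of Theorem 3.1 :** Realize $z\sim\pi$ together with a uniform variable $u$ so that $|a(z)|=a^*(u)$.

*Lower bounds.* Fix $\theta,\eta\in(0,1]$ and an integrable function $\beta(u)>0$. Where $\beta(u)>1$, define $t_0(u)$ by

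$$t_0(u)^2=(1+\theta)^{-2}\{2\eta\log\beta(u)/\kappa\}^p\,a^*(u)^q .$$

Apply Lemma 3.1 with $t<t_0(u)$, $t'=\theta t$, $\beta=\beta(u)$ and an independent $z'\sim\pi$. Then $\Delta^2\le2\eta\log\beta$, so the bound in the lemma is at least $\Phi\{(1-\eta)\sqrt{(\log\beta)/2}\}$.

Multiply by $2t$ and integrate over $t<\min(t_0(u),t_1)$ and over $(z,u,z')$. Use Fatou's lemma and (A.4), and then let $t_1\to\infty$. This gives

$$\Big(1+\theta^{-2}\!\int_0^1\!\beta\Big)\rho_*\ge\int_{\{\beta>1\}}t_0(u)^2\,\Phi\Big\{(1-\eta)\sqrt{\tfrac12\log\beta(u)}\Big\}\,du .$$

First take $\theta=\eta=1$ and $\beta(u)=(e/u)^{1/2}$. We obtain $(1+2\sqrt e)\rho_*\ge\kappa^{-p}\Lambda/8$. Since $p\le4/5$, this gives the constant $1/60$.

Next take $\theta=\delta$, $\eta=1-\delta$ and $\beta(u)=\delta^4u^{\delta-1}$, with $\delta<1/2$. Then $\theta^{-2}\int\beta=\delta$. There is $u_\delta>0$ such that, for $u\le u_\delta$, the factor $\Phi$ exceeds $1-\delta$ and $\log\beta(u)\ge(1-2\delta)\log(e/u)$. Hence

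$$\rho_*\ge\frac{(1-\delta)^2(1-2\delta)}{(1+\delta)^3}\,(2/\kappa)^p\{\Lambda-\Lambda_0\log(e/u_\delta)\}.$$

Letting $\Lambda/\Lambda_0\to\infty$ and then $\delta\to0$ gives the sharp lower bound.

*Upper bounds.* Fix a finitely supported $\nu$, numbers $\theta\in(0,1)$ and $\delta>0$, and an integer $L$. For $0\le l<L$, let $I_l=(\theta^{l+1},\theta^l]$ and $\alpha_l=a^*(\theta^{l+1})+\delta$. Let $I_L=(0,\theta^L]$ and $\alpha_L=\max|a|$. Put $\lambda_l^2=2\log(e/\theta^l)$. Let $s_l$ and $T_l$ be the minimizer and the minimum in (A.6) for $(\alpha_l,\lambda_l)$.

Consider the first passage rule that inspects $\int M_{\lceil s_lvn\rceil}\,\nu(dv)$ in order of increasing $s_l$, with thresholds $hy_l$, where $y_l=\lambda_l\sigma s_l^{-1/2}$.

In the limit, the rule decides $+1$ if $t+\xi_\nu(s_l)>y_l$ and no earlier statistic lies below its negative threshold. The corresponding statement holds for $-1$. Earlier statistics have no larger absolute bias. So, writing $G_l$ for the Gaussian part of $\xi_\nu(s_l)$, we have

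$$|\zeta|\le T_l+|G_l|+\max_i(|G_i|-y_i)_+\qquad\text{when }u\in I_l .$$

Now $\operatorname{Var}G_l\le T_l^2/\lambda_l^2\le C_\nu\alpha_l^q$, and

$$E(|G_l|-y_l)_+^2\le e^{-\lambda_l^2/2}\operatorname{Var}G_l\le C_\nu\theta^l\alpha_l^q .$$

Since $|I_l|\le\theta^l$, Minkowski's inequality gives

$$(E\zeta^2)^{1/2}\le\Big(\sum_l|I_l|\,T_l^2\Big)^{1/2}+2\Big(C_\nu\sum_l\theta^l\alpha_l^q\Big)^{1/2}.$$

Let $\delta\to0$ and then $L\to\infty$. The terms with $l=L$ vanish. Compare each other term with the integral over $(\theta^{l+2},\theta^{l+1}]$, where $a^*(u)\ge a^*(\theta^{l+1})$ and $2\log(e/u)\ge\lambda_l^2$. By Lemma 2.1, the infimum $\rho$ of $\lim r_N$ over these rules satisfies

$$\sqrt\rho\le\sqrt{C_\nu/\theta}\,\Big\{\sqrt{2^p\Lambda}+2\sqrt{\Lambda_0/(1-\theta)}\Big\}.$$

The choice $\theta=1/2$ gives $\rho\le30\,C_\nu2^p\Lambda$. The choice $\theta=1-\sqrt{\Lambda_0/\Lambda}$ gives $\rho\le(1+o(1))C_\nu2^p\Lambda$ as $\Lambda/\Lambda_0\to\infty$.

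Finally, let $\nu$ approach $\nu_0$. For single strengths, take the point mass at 1 instead, and recall that $2S_k-1$ is an odd, strictly increasing function of $M_k$. $\square$

**Proof of Theorem 3.2 :** Let $s$ minimize $E\xi_{\nu_0}(s)^2$. Put

$$\zeta_0=\xi_{\nu_0}(s)=abs^\gamma+G,\qquad V=\xi(s)-\zeta_0=a(1-b)s^\gamma+G'.$$

Then $E\zeta_0^2=\rho_{\rm post}$ and $\operatorname{Cov}(G,G')=(1-2b)/s$. The optimality of $s$ means that $\gamma bs^{1+2\gamma}Ea^2=1$. Since $(1-b)/\gamma=2b-1$, it follows that

$$\operatorname{Cov}(G,G')=-b(1-b)s^{2\gamma}Ea^2,\qquad\text{and so}\qquad E\zeta_0V=0 .$$

Let $\chi(w)=E\cos(wa)$. For $y>0$ and $w=y(1-b)s^\gamma$, integration over the Gaussian variables gives

$$E\{\zeta_0\sin(yV)\}=-bs^\gamma e^{-y^2\operatorname{Var}(G')/2}\{\chi'(w)+w\chi(w)Ea^2\}.$$

If this vanished for all $y$, we would have $\chi(w)=\exp(-w^2Ea^2/2)$. Then $a$ times an independent fair sign would be a nondegenerate normal variable. This is impossible, because $a$ is bounded.

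We can therefore choose $y$ and a sign so that $\psi(v)=v\pm\sin(yv)/y$ satisfies $E\zeta_0\psi(V)<0$. This function is odd, nondecreasing and 2-Lipschitz. For $\eta>0$, let $t=-\zeta$ be the root of

$$t+\zeta_0+\eta\,\psi(t+\xi(s))=0 .$$

The left side has slope at least 1 in $t$, so $|\zeta-\zeta_0|\le2\eta|V|$. It follows that $|\zeta-\zeta_0-\eta\psi(V)|\le4\eta^2|V|$. For small $\eta$, therefore,

$$E\zeta^2=\rho_{\rm post}+2\eta E\zeta_0\psi(V)+O(\eta^2)<\rho_{\rm post}.$$

The root is 1-Lipschitz in $\zeta_0$. Hence the inequality persists when $\nu_0$ is replaced by a close finitely supported $\nu$. Now apply Lemma 2.1 to the monotone aggregation rule

$$\operatorname{sign}\Big\{h^{-1}\!\int M_{\lceil svn\rceil}\,\nu(dv)+\eta\,\psi(M_{\lceil sn\rceil}/h)\Big\}.\qquad\square$$

**Lemma 4.1 :** *Let $|a(z)|\ge\alpha'>0$, $0<t\le T$ and $s^+=4(4T/\alpha')^{1/\gamma}$. Under the means (A.3), the probability that $M_k\le-hT/2$ for all $s^+n<k\le K_N$ is at least $1-\exp(-s^+T^2/8)-o(1)$, uniformly in $z$ and $t$.*

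**Proof of Lemma 4.1 :** With probability tending to one, $U_{K_N}\le2K_N/n$ and $U_i\ge i/(2n)$ for all $i\ge s^+n/2$. Condition on such positions. For large $N$, the $i$th label has mean at most $h(T-\alpha'U_i^\gamma)$. If $k>s^+n$, at least half of the first $k$ positions exceed $s^+/4$. Hence the conditional mean $\bar M_k$ of $M_k$ is at most $-hT$.

With $\theta=hT/2$, the process $\exp\{\theta k(M_k-\bar M_k)-k\theta^2/2\}$ is a supermartingale. If $M_k>-hT/2$ for some $k>s^+n$, the process exceeds $\exp(s^+T^2/8)$. The maximal inequality completes the proof. $\square$

Replacing $n$ by $\alpha^{-q}N^p$, with $h=n^{-1/2}$ as before, turns $a$ into $a/\alpha$ and $r_N$ into $r_N/\alpha^q$ in the preceding formulas. We therefore take $\alpha=1$ in the next two proofs.

Let $Q_y$ be the law of independent labels with common mean $hy$. We use three facts about it.

- By Pinsker's inequality, the total variation distance between $Q_y$ and $Q_{y'}$ on the first $sn$ labels is at most $|y-y'|\sqrt s/2+o(1)$.
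- By Harris's inequality [12], the probability of an intersection of increasing events is at least the product of their probabilities.
- By Donsker's theorem, the process $M_{\lceil sn\rceil}/h$ converges in law to $y+W(1/s)$ on compact subsets of $(0,\infty)$.

**Proof of Theorem 4.1 :** We have $\varepsilon/8\le Ea^2\le2\varepsilon$, so (2.2) gives the order of $\rho_{\rm post}$. Also $\Lambda_0\le2\varepsilon$ and $\Lambda\ge(\varepsilon/8)\{\log(1/\varepsilon)\}^p$.

If $Ea^2\sim\varepsilon$, then $\pi(|a|\ge1-\delta)\sim\varepsilon$ for every $\delta\in(0,1)$. In that case $\Lambda\ge(1-o(1))\varepsilon\{\log(1/\varepsilon)\}^p$. Theorem 3.1 now gives both lower bounds for $\rho_*$, and $\rho_*\le\rho_{\rm str}$.

Three bounds remain. Call $z$ *flat* if $|a(z)|\le\varepsilon^{1/q}$. The other points have $\pi$-measure at most $\varepsilon$. At a flat point,

$$|a|\varepsilon^{-\gamma}\le\sqrt\varepsilon\qquad\text{and}\qquad E\{\xi(1/\varepsilon)^2\mid z\}\le2\varepsilon .$$

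*Upper bound for strengths.* Fix $\nu$ close to $\nu_0$, with atoms $v_1,\dots,v_J$ and with $b>1-p$. Constants in this step may depend on $\nu$. Put

$$\lambda=\sqrt{2\log(1/\varepsilon)}+1+\sigma^{-1}\!\int v^{-1/2}\,\nu(dv),$$

and take $s$ and $T$ from (A.6) with $\alpha=1$. Then $s\asymp\lambda^q$. Let $s_j=sv_j$, $y_j=T-s_j^\gamma$ and $z_j=\sqrt{s_j}\,y_j$. Since $s^\gamma=(1-p)T/b$ and $\sqrt s\,T=\lambda\sigma/p$, we have $z_j\ge c\lambda\to\infty$.

Give weight $\omega_j=1/\bar\Phi(z_j)$ to $k=\lceil s_jn\rceil$, and weight $\omega_*=\sum_j\omega_j-2J>0$ to $k=\lceil n/\varepsilon\rceil$. By (2.1), half of the score converges in law to

$$\Psi(t)=J-\sum_j\omega_j\bar\Phi(Z_j)+\omega_*\Phi(Z_*),$$

where $Z_j=\sqrt{s_j}\{t+\xi(s_j)\}$ and $Z_*=\varepsilon^{-1/2}\{t+\xi(1/\varepsilon)\}$. This function is strictly increasing in $t$, and its root is $-\zeta$.

If all $Z_j\ge z_j$, then $\Psi(t)>0$. Since $|a|\le1$ and the score is odd, it follows that at every boundary point

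$$|\zeta|\le T+\max_j|W(1/s_j)|.$$

The points that are not flat thus contribute at most $(1+o(1))\varepsilon T^2$ to $E\zeta^2$.

Now let $z$ be flat. Evaluate $Z_j$ and $Z_*$ at the root, which by symmetry we may suppose to be nonpositive. There are two cases.

First suppose that $Z_j\ge z_j-1$ for all $j$. Average the inequalities $t+\xi(s_j)\ge y_j-s_j^{-1/2}$ with respect to $\nu$. The $y_j$ have average $\lambda\sigma s^{-1/2}$, and $|a|bs^\gamma\le\sigma s^{-1/2}$ for small $\varepsilon$. We obtain

$$|\zeta|\le\big(|G|-\sigma s^{-1/2}\sqrt{2\log(1/\varepsilon)}\big)_+ ,$$

where $G$ is the Gaussian part of $\xi_\nu(s)$. The right side has second moment at most $\varepsilon\sigma^2/s=O(\varepsilon)$.

Next suppose that $Z_j<z_j-1$ for some $j$. For small $\varepsilon$ we then have $\omega_j\bar\Phi(Z_j)\ge2J$. The equation $\Psi=0$ gives $\omega_*\Phi(Z_*)\ge\frac12\sum_i\omega_i\bar\Phi(Z_i)$. Let $\Xi=\max_i\sqrt{s_i}\,|\xi(s_i)|$, which bounds every $Z_i$ from above. Then

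$$\Phi(Z_*)\ge\tfrac12\bar\Phi(\Xi)\ge\bar\Phi(\Xi+1),$$

and hence $|\zeta|\le|\xi(1/\varepsilon)|+(\Xi+1)\sqrt\varepsilon$. At flat points $E(\Xi^2\mid z)=O(1)$, so this bound also has second moment $O(\varepsilon)$.

Altogether, $\rho_{\rm str}\le(1+o(1))\,C_\nu\,\varepsilon\{2\log(1/\varepsilon)\}^p$, and $C_\nu$ can be taken arbitrarily close to $\kappa^{-p}$.

*Upper bound for votes.* In both steps on votes we put $T=\varepsilon^{-p/3}$, so that

$$T^{-1-3/(2\gamma)}=\varepsilon T^2=\varepsilon^{1-2p/3}.$$

Let $v_1=T^{-1/\gamma}$, which lies in $[\varepsilon,1]$. Choose $J$ values of $s$ whose reciprocals form a grid in $[v_1,v_1+T^2]$. Give weight 1 to each $k=\lceil sn\rceil$ and weight $J-1$ to $k=\lceil n/\varepsilon\rceil$. The large $k$ decides unless the other votes are unanimous. So $\zeta$ is the median of $\min_s\xi(s)$, $\xi(1/\varepsilon)$ and $\max_s\xi(s)$. By refining the grid, we may take these extremes over the whole interval.

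At every boundary point $|\zeta|\le T+\max_{v\le2T^2}|W(v)|$, which has second moment $O(T^2)$. At flat points,

$$|\zeta|\le|\xi(1/\varepsilon)|+\sqrt\varepsilon+F,\qquad F=\min_{v_1\le v\le v_1+T^2}|W(v)| .$$

The reflection principle gives $P\{F>y\mid W(v_1)\}\le(|W(v_1)|-y)_+/T$. Therefore

$$EF^2\le\frac{E|W(v_1)|^3}{3T}\le\frac{v_1^{3/2}}T=\varepsilon T^2 .$$

It follows that $\rho_{\rm vote}=O(\varepsilon T^2)$.

*Lower bound for votes.* Put $s_0=1/(4T^2)$, $s_1=4(8T)^{1/\gamma}$ and $\tau=s_1^{-1/2}$. Take arbitrary weights. Let $X_0$ be the part of the score from $k\le s_0n$. Let $w_1$ and $w_2$ be the total weights of the ranges $s_0n<k\le s_1n$ and $k>s_1n$. The event $\mathcal A=\{X_0+w_1\ge w_2\}$ is increasing and depends only on the first $s_0n$ labels. For each $N$ there are two cases.

Suppose that $Q_T(\mathcal A)\le3/4$. If $|a(z)|\ge1/2$ and $t\le T$, the means (A.3) are at most $hT$. So $\mathcal A$ fails with probability at least $1/4-o(1)$. By Lemma 4.1, for small $\varepsilon$, all votes beyond $s_1n$ are $-1$ with probability at least $0.99-o(1)$. When both events occur, the score is negative. Thus $\bar e_N(z,t)\ge1/5$ for large $N$, and (A.4) gives $r_N\ge\varepsilon T^2/10-o(1)$.

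Suppose instead that $Q_T(\mathcal A)>3/4$. Pinsker's inequality gives $Q_{-\tau}(\mathcal A)\ge1/4-o(1)$. Let $\mathcal G$ be the increasing event that $M_k>0$ for all $s_0n<k\le s_1n$. By Donsker's theorem and the reflection principle,

$$\liminf Q_{-\tau}(\mathcal G)\ge P\{W(v)>\tau\text{ for }\tau^2\le v\le4T^2\}\ge\bar\Phi(2)\Big\{2\Phi\Big(\frac\tau{2T}\Big)-1\Big\}\ge\frac{c\tau}T .$$

Harris's inequality gives $Q_{-\tau}(\mathcal A\cap\mathcal G)\ge c'\tau/T-o(1)$. On this event the score is nonnegative, so the rule decides $+1$ with probability at least $1/2$.

For every $z$ and every $t\le\tau/2$, the negatives of the means (A.3) are at least $-h\tau$ on $s\le2s_1$, for large $N$. Hence $\bar e_N(z,t)\ge c'\tau/(2T)-o(1)$. By (A.4), $r_N\ge c''\tau^3/T-o(1)$. Since $\tau^3/T\asymp\varepsilon T^2$, both cases give the required bound. $\square$

**Proof of Theorem 4.2 :** Here $\Lambda\asymp\varepsilon^2\{\log(1/\varepsilon)\}^p$ and $Ea^2\ge\varepsilon^2$. So Theorem 3.1 and (2.2) settle $\rho_*$ and $\rho_{\rm post}$. We treat votes and strengths together.

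Let $T=\varepsilon^{-c}$, where $c>0$ is small, and let $\varepsilon$ be small. Put $s_0=1/(4T^2)$, $s_1=4(8T)^{1/\gamma}$ and $s_2=s_1/\varepsilon$. Cut the range of $k$ at $s_0n$, $s_1n$ and $s_2n$. Let $X_0,\dots,X_3$ be the partial scores of the four blocks, and $w_0,\dots,w_3$ their total weights.

Lemma 4.1 and (2.1) show that, under (A.3), each of the following has probability at least $0.99-o(1)$:

- $D_k\le-0.9$ for all $k>s_1n$, when $|a(z)|=1$ and $t\le T$;
- $D_k\le-0.9$ for all $k>s_2n$, when $|a(z)|=\varepsilon^{1/q}$ and $t\le T\sqrt\varepsilon$.

Let $\mathcal A=\{X_0+w_1\ge0.9(w_2+w_3)\}$. For each $N$, at least one of three cases holds.

*Case 1: $Q_T(\mathcal A)\le3/4$.* As in the preceding proof, $\bar e_N(z,t)\ge1/5$ when $|a(z)|=1$ and $t\le T$. So $r_N\ge\varepsilon^2T^2/5-o(1)$.

*Case 2: $w_2<0.9w_3$.* By symmetry, $Q_0(X_0+X_1\le0)\ge1/2$. For small $c$ we have $T\sqrt{\varepsilon s_1}\to0$, so this decreasing event has probability at least $0.4$ under $Q_{T\sqrt\varepsilon}$. When $|a(z)|=\varepsilon^{1/q}$ and $t\le T\sqrt\varepsilon$, the score is therefore at most $w_2-0.9w_3<0$ with probability at least $1/5$. Again $r_N\ge\varepsilon^2T^2/5-o(1)$.

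*Case 3: $Q_T(\mathcal A)>3/4$ and $w_2\ge0.9w_3$.* Put $\tau=s_2^{-1/2}/10$. By symmetry and Pinsker's inequality, each of the increasing events $\mathcal A$, $\{X_0\ge0\}$ and $\{X_2\ge0\}$ has $Q_{-\tau}$-probability at least $1/4-o(1)$.

Cover $[s_0,s_1]$ by $O(\log T)$ intervals of the form $[s,2s]$. By Donsker's theorem and Brownian scaling, the increasing event that $\sqrt k\,M_k>1$ for all $k/n$ in one such interval has limiting probability bounded below by a positive absolute constant. By Harris's inequality, all these events and the previous three occur together with probability at least $T^{-C}$, where $C=C(d)$.

On this intersection $X_1\ge0.6w_1$ for large $N$, and $X_0+w_1\ge1.7w_3$. So the score is at least $0.6(X_0+w_1)-w_3\ge0$. As in the preceding proof, $\bar e_N(z,t)\ge T^{-C}/2-o(1)$ for all $z$ and all $t\le\tau/2$. Hence $r_N\ge\varepsilon T^{-C'}-o(1)$, with $C'=C'(d)$.

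If $c(C'+1)\le1$, each of the three bounds is at least $\varepsilon^{2-c}-o(1)$ for small $\varepsilon$. $\square$

**Proof of Theorem 5.1 :** For each rule used in Theorems 3.1 and 3.2, $\zeta$ is continuous in the parameters, with the order of inspection held fixed. Also $|\zeta|\le\max_j|\xi(s_j)|$. So $E\zeta^2$ is continuous in the parameters, and rational values suffice.

Condition on the observations used to build the rules, and let $R_j$ be the regret of the $j$th rule. Since $P(|m(\mathbf X)|\le y)\le Cy$, this rule disagrees with the Bayes rule with probability at most $C\sqrt{R_j}$. Let $\widehat R_j$ be its error rate on the observations set aside, minus that of the Bayes rule.

Put $\ell=(\log N)^2/N$ and fix $\delta\in(0,1)$. Bernstein's inequality and a union bound show that, with probability at least $1-1/N$,

$$|\widehat R_j-R_j|\le C(R_j^{1/4}\ell^{1/2}+\ell)\le\delta R_j+C_\delta\,\ell^{2/3}\qquad\text{for all }j\le N .$$

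For each fixed $j$, the regret of the selected classifier is thus at most

$$\frac{1+\delta}{1-\delta}\,ER_j+O(\ell^{2/3}).$$

For $d\ge3$ we have $p<2/3$, so the last term is $o(N^{-p})$. The rules are built from $(1-o(1))N$ observations, so their normalized regrets keep the same limits. Let $\delta\to0$ and take the infimum over $j$. $\square$
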